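# Exact Platelets: Lower Bounds and a Subcubic Algorithm for Fitting Edges and Surfaces to Photon Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Willett and Nowak compute the wedgelet estimate of an $N\times N$ photon-count image in $O(N^3)$ operations. Their platelet estimate with true Poisson maximum likelihood fits takes $O(N^4)$, because each fit consults every pixel of its region. This paper examines how far these costs can be lowered.

First, for images with at most $n$ photons, where $N\le n\le 2^{\sqrt N}$, we show that $\Theta(\log^2N\log^3n)$ bits are necessary and sufficient to recover the log likelihood of every positive planar intensity to within one unit. Second, we consider non-branching programs whose intermediate values depend only on bounded-degree moments over regions cut out by bounded-degree curves. Such programs need $\Omega(N^{8/3})$ steps to tabulate all wedge counts, even with subtraction and nonlinear operations, and this bound is tight. Third, a Fourier method outside this class maximizes the Poisson platelet denoising criterion to within $\varepsilon$, for every count image, in deterministic time $N^{5/2}\,\mathrm{polylog}(nN/\varepsilon)$.

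**Keywords:** platelets, wedgelets, Poisson likelihood, lower bounds, range searching

## 1 The Cost of Platelet Estimation

A photon-limited image is an array of Poisson counts whose means vary smoothly within structures and jump at their boundaries. The platelet method of Willett and Nowak [1] estimates these means on a dyadic partition. Terminal squares may be cut into two wedges, as in Donoho's wedgelets [2], and each piece may carry a planar intensity. The partition and the planes are selected by a maximum penalized likelihood estimator (MPLE). Risk bounds for estimators of this kind appear in [3].

Pruning the partition is cheap, and nearly all of the work goes into scoring the $\Theta(N^2)$ ways to cut a square of side $N$. Theorem 2 of [1] gives a cost of $O(N^3)$ for constant or least-squares fits, and $O(N^4)$ for "exact" fits, meaning numerical maximization of the Poisson likelihood. The extra factor arises because a planar Poisson model has no small sufficient statistic to update as the cut moves. The experiments in [1] use the least-squares substitute.

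### 1.1 Fast Methods for Sums over Wedges

Romberg, Wakin and Baraniuk [4] accelerate wedgelet analysis by relating dictionaries across scales. Friedrich, Demaret, Führ and Wicker [5] use cumulative moment tables, at a cost of $O(N^2)$ per direction. For the full dictionary, the wedge sums form a halfplane range searching problem with $M\asymp N^2$ points and queries. Such problems can be solved in about $M^{4/3}\asymp N^{8/3}$ operations [6, 7], and the same exponent is known for sums along digital lines [8]. These methods supply sums and least-squares fits. We know of no earlier improvement of the $O(N^4)$ bound for Poisson fits.

Lower bounds near $M^{4/3}$ are known for specially constructed range searching instances, in Chazelle's subtraction-free model [9] and for Erickson's partitioning algorithms [10]. Arya, Mount and Xia [11] obtain nearly tight query bounds without subtraction, assuming that the stored sums are over convex sets. In the group model, which permits subtraction, Chazelle [12] proved an $\Omega(M\log M)$ bound for halfplanes. For digital lines on the pixel grid, Khanipov [13] proved that addition-only circuits need $\Omega(N^2\log N)$ steps. None of these results excludes a nearly linear-time wedgelet algorithm that adds and subtracts sums over polygons.

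### 1.2 Data Reduction for Poisson Likelihoods

Huggins, Adams and Broderick [14] construct approximate sufficient statistics by replacing a log likelihood with a polynomial. The obstacle for platelets is that the intensity may approach zero, where the logarithm is singular. Lie and Munteanu [15] use this singularity to show that, for general design points, linear Poisson regression has no strongly sublinear summary. Under a condition on the data, they give subsamples whose size is polynomial in the reciprocal of the relative error. We will see that much more is possible on a lattice.

### 1.3 Contribution

This paper proves three results.

1. **The size of a summary.** For $N\le n\le2^{\sqrt N}$, the planar log likelihood of a square takes $\Theta(\log^2N\log^3n)$ bits to describe within one unit (Theorem 1). The lower bound holds for every encoding.
2. **A tight barrier.** Programs that tabulate all wedge counts by combining moments over simple regions have complexity $\Theta(N^{8/3})$ (Theorem 2). The class, defined in Section 3, contains the sweep of [1] and the tables of [5]. It allows subtraction and curved regions.
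3. **An algorithm below the barrier.** The exact platelet MPLE can be found to additive accuracy $\varepsilon$ in the criterion in time $N^{5/2}\,\mathrm{polylog}(nN/\varepsilon)$ (Theorem 3). This lowers the exponent from $4$ to less than the $8/3$ that range searching gives for constant fits.

Several tools are borrowed. The reflection argument of Section 2.2 was used by Hayes and Larman [16] and by Cook, Hartmann, Kannan and McDiarmid [17] to count vertices of integer hulls. Expanding a logarithm on geometrically graded cells is familiar from multipole methods [18]. Section 4 uses Ewald's splitting of a kernel into smooth and local parts [19], together with nonuniform Fourier transforms [20].

Section 2 studies summaries of the likelihood. Section 3 gives the computational lower bound, and Section 4 gives the algorithm. Section 5 lists open problems. Proofs are in the appendices.

## 2 Summaries of the Platelet Likelihood

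We first fix the discrete model. We then show that a few local moments determine the likelihood of a wedge to high accuracy.

### 2.1 Digital Wedges and the Estimator

Let $N\ge2$ be a power of two. Pixels are identified with their centers $p=(u,v)$, the points of $\mathbb L=(\mathbb Z+\frac12)^2$ in $[0,N]^2$. The counts $x_p$ are nonnegative integers with total at most $n\ge1$. The count in a set $W$ is written $x_W$.

A *dictionary line* of a dyadic square joins two integer points of its perimeter that do not lie on a common side. This is the one-pixel vertex spacing of [1]. The line divides the pixels into two *wedges* according to their centers. Centers on the line all go to one side, and either convention is allowed.

Place the square at $[0,N]^2$, using $N$ for its side. After a symmetry of the square, each dictionary line has the form $v=b+\sigma u$, with $b\in\{0,\dots,N\}$ and

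$$
\sigma=s/N\quad(|s|\le N)\qquad\text{or}\qquad \sigma=-b/a\quad(1\le b\le a\le N), \tag{1}
$$

where $s$ and $a$ are integers. The first form covers lines joining opposite sides, and the second covers lines joining adjacent sides. The *height* of a pixel above the line is $h(p)=v-b-\sigma u$. Either $h(p)=0$ or $1/(2N)\le|h(p)|\le2N$.

An affine function $\ell$ is *admissible* on a square or wedge $W$ if it is nonnegative at the pixels of $W$. Up to a term independent of $\ell$, its log likelihood is

$$
\Lambda_W(\ell)=\sum_{p\in W}\big(x_p\log\ell(p)-\ell(p)\big),
$$

with $0\log0=0$. Let $\Lambda_W^*$ be the maximum over admissible $\ell$. The MPLE of [1] maximizes

$$
L_\gamma=\sum_{W}\Lambda_W(\ell_W)-\gamma\,\{\#\theta\} \tag{2}
$$

over recursive dyadic partitions. Each terminal square carries one constant, one plane, two constant wedges or two planar wedges. The parameter count $\{\#\theta\}$ is one per constant and three per plane.

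### 2.2 Reflection Cells and Moments

A wedge can be written as $W=\{p\in\mathbb L: g_1(p),\dots,g_5(p)>0\}$, where

$$
g_1=u,\quad g_2=N-u,\quad g_3=v,\quad g_4=N-v,\quad g_5=\pm h\pm\tfrac1{4N}.
$$

For a whole square, omit $g_5$. A *cell* of $W$ is a nonempty set of the form

$$
C=\{p\in\mathbb L:\ 2^{k_i}<g_i(p)\le2^{k_i+1}\text{ for all }i\},\qquad k_i\in\mathbb Z .
$$

The cells of the whole square are $O(\log^2N)$ rectangles, which we call *tiles*. A wedge has $O(\log^3N)$ cells. Each is the intersection of a tile with a strip parallel to the cut.

**Lemma 1** *If $\ell$ is admissible on $W$ and $p,q$ lie in the same cell, then $\ell(q)\le2\ell(p)$.*

The cells do not depend on $\ell$. On each of them, $\log\ell$ has a geometrically convergent polynomial expansion, however small its positive values are. This allows a fit to be computed without returning to the pixels.

**Lemma 2** *Let $0<\varepsilon<1$. There is a degree $D=O(\log(nN/\varepsilon))$ with the following property. Suppose we are given the number of pixels in $W$, their centroid, and the moments $\sum_{p\in C}x_pu^iv^j$ for all cells $C$ of $W$ and all $i+j\le D$. Then in time $\mathrm{polylog}(nN/\varepsilon)$ one can compute $\Lambda_W^*$ to within $\varepsilon$, together with an admissible $\ell$ satisfying $\Lambda_W(\ell)\ge\Lambda_W^*-\varepsilon$.*

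### 2.3 The Size of a Summary

Let $W$ be the whole square. The part of $\Lambda_W$ that depends on the data is $F_x(\ell)=\sum_px_p\log\ell(p)$. Exact knowledge of $F_x$ determines every count, by unique factorization of $\prod_p\ell(p)^{x_p}$ as a polynomial in the coefficients of $\ell$. In this sense, all the data are needed, as [1] observes.

The situation changes once a small error is allowed. Let $B(N,n)$ be the least number of bits in an encoding of images with at most $n$ photons from which $F_x(\ell)$ can be recovered within $\pm1$, for every affine $\ell$ that is positive at all pixels.

**Theorem 1** *As $N\to\infty$, uniformly for $N\le n\le2^{\sqrt N}$,*

$$
B(N,n)=\Theta(\log^2N\,\log^3n).
$$

For example, a budget of one photon per pixel on average gives $\Theta(\log^5N)$ bits. The upper bound stores rounded moments of the tiles. The lower bound shows that no other encoding improves on this by more than a constant factor. The two lemmas and Theorem 1 are proved in Appendix A.

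## 3 Limits of Regional Computation

Lemma 2 reduces Poisson fitting to the computation of moments over polygons. The natural way to obtain these is to assemble them from moments over other simple regions. This section determines the cost of that approach.

### 3.1 Regional Programs

A *program* is a fixed sequence of registers. The first $N^2$ hold the pixel counts. Each later register, called a *step*, holds an arbitrary function of two earlier ones.

Let $k\ge1$ and $d\ge0$. A register is *$(k,d)$-regional* if there is a nonzero real polynomial $P(u,v)$ of degree at most $k$ such that the value of the register, on every image, is determined by:

- the moments $\sum_{p\in\Omega}x_pu^iv^j$, $i+j\le d$, over the connected components $\Omega$ of $\{P\ne0\}$;
- the individual counts at pixels on $\{P=0\}$.

A program is $(k,d)$-regional if all of its registers are. Each register may use a different polynomial.

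The count in a polygon with $k$ sides is $(k,0)$-regional. The wedgelet and least-squares sweeps of [1] are $(O(1),1)$-regional when the pixels between consecutive cuts are visited in raster order. Summed-area tables and the directional moment tables of [5] are also regional, with bounded $k$. The definition further admits inner products with piecewise polynomial atoms having curved boundaries.

### 3.2 A Tight Lower Bound

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Any $(k,d)$-regional program that computes a wedge count for each dictionary line of an $N\times N$ square has at least*

$$
\frac{c\,N^{8/3}}{k^3(d+1)^2}
$$

*steps. Conversely, an $(O(1),0)$-regional program computes all wedge counts with $O(N^{8/3})$ additions and subtractions.*

The proof, in Appendix B, uses about $N^{8/3}$ short lattice segments, each crossed by a nearly parallel dictionary line. Tracing that line's output back to an input gives a sequence of boundary curves, all meeting the segment. The first curve is nearly parallel to the segment and the last is vertical. Bézout's theorem limits how much of this turning one step can accomplish, summed over all segments.

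The exponent remains $8/3$ when $k$ and $d$ are $N^{o(1)}$. In particular, it is not reduced by moments of logarithmic degree. The theorem concerns tabulating all candidates, as exhaustive search does. It does not cover adaptive searches that skip candidates.

## 4 Subcubic Platelet Estimation

To go below $N^{8/3}$ while still scoring every wedge, we need intermediate values that are not regional. We use Fourier coefficients at frequencies well above the pixel frequency. Time is measured on a random access machine with logarithmic cost, so numerical precision is charged for.

**Lemma 3** *Let the pixel weights $w_p$ be integers with $|w_p|\le2^\beta$, where $\beta\ge1$. Let $t$ be a multiple of $1/(8N)$ with $|t|\le5N$. The sums of $w_p$ over $\{h>t\}$ and over $\{h\ge t\}$, for all lines in (1), can be computed exactly in time $N^{5/2}(\beta+\log N)^{O(1)}$.*

The step function at each line is smoothed over about $1/K$ of a pixel. Up to logarithmic factors, the smoothed sums cost $N^2K$, and correcting the pixels within $1/K$ of a line costs $N^3/K$. These balance at $K\asymp\sqrt N$.

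Lines joining adjacent sides have $\Theta(N^2)$ distinct slopes, so they cannot be processed one direction at a time. Instead we divide the height by $u$. This separates the slope from the pixel coordinates and lets us treat together all lines through one perimeter vertex.

**Theorem 3** *Let $0<\varepsilon<1$, and let $\gamma\ge0$ be a rational number with $O(\log(nN/\varepsilon))$ bits. For every $N\times N$ image with at most $n$ photons, a deterministic algorithm finds a partition and admissible fits whose criterion (2) is within $\varepsilon$ of the global maximum. It runs in time*

$$
N^{5/2}\,\big(\log(nN/\varepsilon)\big)^{O(1)} .
$$

The algorithm has three stages.

1. In each dyadic square, compute the cell moments of all wedges by Lemma 3.
2. Fit every square and wedge by Lemma 2.
3. Prune the tree from the bottom up, as in [1].

No smoothness assumption or positive lower bound on the intensity is needed. Lemma 3 and Theorem 3 are proved in Appendix C.

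## 5 Conclusions and Open Problems

At polynomially small error and polynomially bounded photon count, Poisson platelet fitting reduces to polylogarithmically many rounds of wedge summation. Regional programs perform that summation with exponent exactly $8/3$, while a Fourier method reaches $5/2$. These results are asymptotic. The logarithmic factors in Theorem 3 are large, and we make no claim about speed at current image sizes.

We do not know whether $5/2$ is optimal for unrestricted algorithms, or whether Theorem 2 extends to adaptive searches that report only the best wedge. Quadratic surfaces raise a further question. A nonnegative quadratic can vanish in the interior of a region, so Lemma 1 has no direct analogue for them.

## A Proof of Summary Theorem

**Proof of Lemma 1** The point $2p-q$ belongs to $\mathbb L$. For each $i$,

$$
g_i(2p-q)=2g_i(p)-g_i(q)>2^{k_i+1}-2^{k_i+1}=0 .
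$$

Hence $2p-q\in W$, and $0\le\ell(2p-q)=2\ell(p)-\ell(q)$. ■

**Proof of Lemma 2** *Evaluation.* Suppose $\ell>0$ on $W$. For a cell with $x_C>0$, let $c=x_C^{-1}\sum_{p\in C}x_pp$. The value $\ell(c)$ is an average of values of $\ell$ on $C$. By Lemma 1, the affine function $z(p)=1-\ell(p)/(2\ell(c))$ therefore lies in $[0,\frac34]$ on $C$. Consequently

$$
\sum_{p\in C}x_p\log\ell(p)=x_C\log(2\ell(c))-\sum_{r=1}^D\frac1r\sum_{p\in C}x_pz(p)^r-E_C, \tag{3}
$$

with $0\le E_C\le3x_C(3/4)^D$. All other terms on the right can be computed from the given moments. The total error over the cells is at most $3n(3/4)^D$.

*The feasible set.* If $x_W=0$, take $\ell=0$. Otherwise, optimizing over multiples of $\ell$ shows that we may require $\sum_{p\in W}\ell(p)=x_W$. With $\bar p$ the centroid of $W$, write

$$
\ell(p)=\frac{x_W}{|W|}\big(1+\theta\cdot(p-\bar p)\big).
$$

It remains to maximize the concave function $G(\theta)=\sum_{p\in W} x_p\log(1+\theta\cdot(p-\bar p))$ on

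$$
\Theta=\{\theta:\ 1+\theta\cdot(p-\bar p)\ge0\text{ for all }p\in W\}.
$$

Only the vertices of the convex hull of $W$ are needed to define $\Theta$. Harvey [21] computes the vertices of the integer hull of a rational polygon in time polynomial in the bit length of its defining inequalities. Since $W=\{p\in\mathbb L: g_i(p)\ge1/(4N)\text{ for all }i\}$, we obtain $\Theta$ explicitly in time $\mathrm{polylog}\,N$.

For $\theta\in\Theta$, the numbers $1+\theta\cdot(p-\bar p)$ are nonnegative and sum to $|W|$. Thus $|\theta\cdot(p-q)|\le N^2$ for all $p,q\in W$. If $W$ is not collinear, Cramer's rule applied to two independent integer differences gives $\|\theta\|_\infty\le2N^3$. The edges of $\Theta$ have integer normals $|W|(p-\bar p)$ with entries at most $N^3$ in absolute value. Nonvertical edges therefore have absolute slope at most $N^3$.

If $W$ is collinear, we restrict $\theta$ to its direction and obtain an interval with $|\theta|\le N^2$. If $W$ is a single pixel, we take $\theta=0$.

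*Optimization.* Put $\eta=\varepsilon/(8n)$. Since

$$
G((1-\eta)\theta)\ge G(\theta)+n\log(1-\eta),
$$

restricting to $(1-\eta)\Theta$ loses at most $\varepsilon/4$. (A similar shift of the domain is used in [15].) On this smaller set, $G$ is Lipschitz with constant $2nN/\eta$. The function $f(\theta_1)=\max_{\theta_2}G(\theta_1,\theta_2)$ is concave, and by the slope bound it is Lipschitz with constant $(1+N^3)2nN/\eta$.

Consider ternary search on a concave function whose values are known within $\tau$. Each round compares the two trisection points and discards the outer third next to the smaller reported value. By concavity, no discarded point exceeds the adjacent trisection point in value by more than $2\tau$. After $T$ rounds, the loss is at most $2T\tau$ plus the Lipschitz constant times the remaining length.

Apply this search to $f$, evaluating $f$ by an inner search over $\theta_2$. In the collinear case one search suffices. All lengths and Lipschitz constants are polynomial in $nN/\varepsilon$. So $T=O(\log(nN/\varepsilon))$ rounds, with $\tau$ a small multiple of $\varepsilon/T^2$, give the required accuracy. Equation (3) supplies the evaluations with $D=O(\log(nN/\varepsilon))$. All numbers involved have polylogarithmic bit length. ■

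**Proof of Theorem 1** *Upper bound.* Let $R$ be a tile with center $c$. Rescale the bounding box of its pixel centers to coordinates $(\xi,\eta)\in[-1,1]^2$, omitting a coordinate if the box is degenerate. Write $\ell=\ell(c)(1+a\xi+b\eta)$. Lemma 1, applied to opposite corners, gives $|a|+|b|\le\frac13$.

Take $D=\lceil\log_3n\rceil$. The degree-$D$ Taylor polynomial of $\log(1+a\xi+b\eta)$ has error at most $1/(2n)$. The absolute values of its coefficients sum to at most $\frac12$.

Let $M=O(\log^2N)$ be the number of tiles. For each tile, store $x_R$ exactly, and store the moments $\sum_{p\in R}x_p\xi^i\eta^j$, $1\le i+j\le D$, rounded to the nearest multiple of $1/M$. Truncation contributes a total error of at most $\frac12$, and rounding contributes at most $\frac14$. There are $O(MD^2)$ stored numbers of $O(\log n)$ bits each.

*Lower bound.* Put $z_p=(\log u,\log v)$ and $\kappa(z)=\log(1+e^{z_1}+e^{z_2})$. For $y\in\mathbb R^2$, the plane $\ell=1+e^{-y_1}u+e^{-y_2}v$ is positive at all pixels, and $\log\ell(p)=\kappa(z_p-y)$. If two images have the same encoding, their difference $\mu$ therefore satisfies

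$$
\Big|\sum_p\mu_p\,\kappa(z_p-y)\Big|\le2\qquad\text{for all }y\in\mathbb R^2. \tag{4}
$$

We deconvolve this inequality. Let $\mathcal D=-\partial_1\partial_2(\partial_1+\partial_2)$. Direct differentiation and Dirichlet's beta integral give

$$
\omega:=\mathcal D\kappa=\frac{2e^{z_1+z_2}}{(1+e^{z_1}+e^{z_2})^3},\qquad
\widehat\omega(\xi)=\Gamma(1-i\xi_1)\,\Gamma(1-i\xi_2)\,\Gamma(1+i\xi_1+i\xi_2).
$$

The function $1/\widehat\omega$ is entire. By Stirling's formula and Cauchy's estimates, it and its derivatives of order at most four are bounded by $e^{O(1+|\xi|)}$ on $\mathbb R^2$.

Fix a Schwartz function $\psi$ with $\psi(0)=1$ and with $\widehat\psi$ supported in the unit disc. For $T\ge1$, set $\psi_T(z)=\psi(Tz)$ and define $\phi$ by $\widehat\phi=\widehat{\psi_T}/\widehat\omega$. Then $\phi$ is a Schwartz function, and

$$
\psi_T=\omega*\phi=\kappa*\mathcal D\phi .
$$

The inequality $\|f\|_1=O(\|(1-\nabla^2)^2\widehat f\|_1)$ yields $\|\mathcal D\phi\|_1\le e^{C_0T}$ for an absolute constant $C_0\ge1$. Integrating translates of (4) against $\mathcal D\phi$ now gives

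$$
\Big|\sum_p\mu_p\,\psi(T(z_p-y))\Big|\le2e^{C_0T}\qquad\text{for all }y. \tag{5}
$$

Since $\psi$ decays rapidly, there is a constant $A\ge1$ such that $\sum_{z\in Z\setminus\{0\}}|\psi(z)|\le\frac12$ for every $A$-separated set $Z$ containing $0$. Take $T=(\log n)/(4C_0)$, which lies in $[1,\sqrt N]$ for large $N$.

The logarithms of consecutive half-integers in $[\sqrt N,N]$ differ by at most $N^{-1/2}\le A/T$. We can thus select $\Theta(T\log N)$ of them with successive logarithmic gaps in $[A/T,2A/T]$. Let $X$ be the set of pixels with both coordinates in this selection. Then $|X|=\Theta(\log^2N\log^2n)$.

If $\mu$ is supported on $X$, apply (5) at $y=z_p$, where $|\mu_p|$ is largest. This gives

$$
\|\mu\|_\infty\le4e^{C_0T}=4n^{1/4}.
$$

Let $V=\lceil n^{1/3}\rceil$, and consider the images supported on $X$ with counts in $\{0,V,\dots,(V-1)V\}$. For large $N$, each has at most $|X|V^2\le n$ photons, and $V>4n^{1/4}$. These $V^{|X|}$ images must therefore have distinct encodings. Hence

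$$
B(N,n)\ge|X|\log_2V=\Omega(\log^2N\log^3n). \qquad ■
$$

## B Proof of Lower Bound Theorem

**Proof of Theorem 2** Let the program have $T$ steps, and put $m=d+1$. The output for the horizontal midline depends on $N^2/2$ inputs, so $T\ge N^2/2-1$. This proves the lower bound when $N$ is bounded or $m>N^{1/3}$. Assume from now on that $N$ is large and $m\le N^{1/3}$.

Append one copy of the relevant output for each dictionary line. The program still has $O(T)$ steps. Fix a polynomial for each register, as in the definition of a regional register. For a copied output, use the equation of its line. For the input at $(u_0,v_0)$, use $u-u_0$.

*Probes.* Set

$$
L=\lfloor N^{1/3}/4\rfloor,\qquad H=4mL,\qquad \eta=16m/L .
$$

A *window* is an interval $[iH,(i+1)H]\subset[0,N]$ with $i$ an integer. A *probe* $Q$ is a sequence of pixels $p,p+e,\dots,p+me$ whose abscissae lie in one window, where

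$$
e=(q,r)\in\mathbb Z^2,\qquad \gcd(q,r)=1,\qquad L\le q<2L,\qquad 0\le r\le q/4 .
$$

Let $\ell_Q(u)$ be the affine function whose graph contains $Q$. A curve *meets* $Q$ if it intersects the segment $[p,p+me]$.

Define two images from $Q$. The image $x^+$ has $\binom mi$ photons at $p+ie$ for even $i$, and $x^-$ has $\binom mi$ photons there for odd $i$. All other counts are zero. An $m$th difference annihilates polynomials of degree at most $d$, so the two images have the same moments through degree $d$.

A register *detects* $Q$ if it takes different values on $x^+$ and $x^-$. Two facts follow.

- **(a)** If a step detects $Q$, then so does one of its arguments.
- **(b)** If a register detects $Q$, then the zero set of its polynomial meets $Q$. Otherwise the probe lies in one component of the complement, and the two images supply identical data to the register.

*Many probes are cut at a small angle.* Call $Q$ *active* if some dictionary line strictly separates $p$ from $p+e,\dots,p+me$ and has slope $\sigma$ with

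$$
L^{-2}\le\sigma-r/q\le2L^{-2}. \tag{6}
$$

The output for this line detects $Q$. We claim that there are $\Omega(N^2L^2)$ active probes.

Let $S=\lfloor N/L^2\rfloor$. Then $S\ge34L$ and $S=O(N^{1/3})$. Write $\|\cdot\|$ for the distance to the nearest integer. Call a column $u$ *good* if $\|ju/N\|>1/S$ for all integers $1\le j\le S/32$.

For a fixed $j$, at most

$$
(j+1)\Big(\frac{2N}{jS}+1\Big)\le\frac{4N}S+2j
$$

columns fail this condition. So at most $N/8+S^2$ columns are not good. At least $(N-H)/2$ columns lie in the left half of a window, and $H\le N^{2/3}$. For large $N$, at least $N/4$ columns are therefore both good and in the left half of a window.

Take $p=(u,v)$ in such a column, with $N/3\le v\le2N/3$. Take any of the $\Theta(L^2)$ permitted vectors $e$. Since $mq<H/2$, they define a probe. We show that it is active.

Dirichlet's approximation theorem gives a reduced fraction $i/j$ with $j\le S$ and $|ju/N-i|\le1/S$. As the column is good, $j>S/32$. For any $j$ consecutive integers $s$, the values $v-su/N$ modulo one come within $1/S$ of every point of some translate of $\frac1j\mathbb Z/\mathbb Z$. Because

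$$
\frac1j+\frac2S<\frac{34}S\le\frac1L,
$$

one of these values lies in $(0,1/L)$.

At least $S$ consecutive integers $s$ make $\sigma=s/N$ satisfy (6). We can therefore choose such an $s$ and an integer $b$ with $0<v-b-\sigma u<1/L$. For large $N$ we have $0<\sigma\le0.3$, and so $0\le b\le b+s\le N$. Thus $b$ and $\sigma$ define a dictionary line. Each move by $e$ lowers the height above this line by $q(\sigma-r/q)\ge1/L$. The line therefore separates $p$ from the rest of the probe, which proves the claim.

*A potential.* Given a polynomial $P$ of degree at most $k$, write its square-free part as $P_0(u)P_1(u,v)$, where $P_1$ has no nonconstant factor depending only on $u$. Call an abscissa *critical* if it is a root of $P_0$, of the leading coefficient of $P_1$ in $v$, or of the discriminant of $P_1$ in $v$. If $P_1$ is constant, only the roots of $P_0$ are critical.

There are $O(k^2)$ critical abscissae. A window containing none of them is *regular* for $P$. Over a regular window, the real zero set of $P$ consists of at most $k$ disjoint graphs of continuous functions, which we call *branches*.

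Let $Q$ be a probe with window $I$. Write $\operatorname{osc}_If=\max_If-\min_If$, and define

$$
\Phi_Q(P)=\max_g\Big(1-\frac{\operatorname{osc}_I(g-\ell_Q)}{\eta}\Big)_+ ,
$$

where $g$ ranges over the branches of $P$ that meet $Q$. Set $\Phi_Q(P)=0$ if there is no such branch, or if $I$ is not regular for $P$.

The polynomial of an input has potential zero. The line that makes $Q$ active has oscillation at most $2H/L^2=\eta/2$, so its potential is at least $\frac12$.

*A branch is aligned with few probes.* Say that $Q$ is *aligned* with a branch $g$ over its window $I$ if $g$ meets $Q$ and $\operatorname{osc}_I(g-\ell_Q)<\eta$. In that case $|g-\ell_Q|<\eta$ throughout $I$. Fix $I$ and $g$, and count the aligned probes.

- Their slopes differ by less than $2\eta/H=8/L^2$, while distinct probe slopes differ by more than $1/(4L^2)$. So at most 33 vectors $e$ occur.
- For each $e$, the lines in direction $e$ through points of $\mathbb L$ have vertical spacing $1/q>1/(2L)$. So at most $64m+1$ lines occur.
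- Each line has at most $4m+1$ starting pixels over $I$.

Hence at most $A=O(m^2)$ probes are aligned with $g$.

*One step changes the potential little.* We claim that any two nonzero polynomials $P,P'$ of degree at most $k$ satisfy

$$
\sum_{Q:\ \{P'=0\}\text{ meets }Q}\big(\Phi_Q(P)-\Phi_Q(P')\big)_+=O(k^3m^2). \tag{7}
$$

Windows that are not regular for $P$ contribute nothing. Each of the $O(k^2)$ windows that is regular for $P$ but not for $P'$ contributes at most $kA$.

Now let $I$ be regular for both, and let $Q$ give a positive term. Choose a branch $g$ attaining $\Phi_Q(P)$, and a branch $g'$ of $P'$ meeting $Q$. Then $Q$ is aligned with $g$. At the abscissa where $g'$ meets $Q$, we have $|g-g'|<\eta$. Let $f_{g,g'}$ be $g-g'$ clipped to $[-2\eta,2\eta]$. Then

$$
\Phi_Q(P)-\Phi_Q(P')\le\eta^{-1}\operatorname{osc}_If_{g,g'} . \tag{8}
$$

If no clipping occurs, (8) is the triangle inequality for oscillation. If clipping occurs, the right side is at least one.

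By the intermediate value theorem, $\operatorname{osc}_If_{g,g'}$ is the measure of the set of $y\in[-2\eta,2\eta]$ attained by $g-g'$ in the interior of $I$. If $g(u)-g'(u)=y$, then $(u,g(u))$ is a common zero of $P_1(u,v)$ and $P_1'(u,v-y)$. For fixed $y$, different triples $(I,g,g')$ give different common zeros.

These two polynomials are coprime for all but finitely many $y$. Otherwise some irreducible factor of $P_1$ would be proportional to a nontrivial vertical translate of itself. Comparing leading coefficients in $v$, that factor would be periodic in $v$, and so would depend only on $u$. This contradicts the choice of $P_1$.

Bézout's theorem thus bounds the number of common zeros by $k^2$ for almost every $y$. Integrating over $y$ gives

$$
\sum_{I,g,g'}\operatorname{osc}_If_{g,g'}\le4\eta k^2 .
$$

Each triple is used in (8) by at most $A$ probes. The windows regular for both polynomials therefore contribute at most $4Ak^2$, and (7) follows.

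*Counting steps.* For each active probe, start at the copied output for its line. By (a), we can follow detecting registers back to an input. By (b), every zero set along this path meets the probe. The potential falls by at least $\frac12$ along the path.

Sum over all active probes. Each step has two arguments, and (7) bounds the total fall charged to each pair of a step and an argument. Therefore

$$
\Omega(N^2L^2)\le O(T)\cdot O(k^3m^2).
$$

Since $L\asymp N^{1/3}$, this is the stated lower bound.

*The matching program.* We use a standard table construction (compare [6–8]). Divide the image into $L\times L$ blocks, where $L\asymp N^{1/3}$ is now a power of two.

The $L^2$ pixels of a block have $O(L^4)$ subsets cut off by halfplanes. Each nonempty one is a smaller such subset plus one pixel, as is seen by translating a generic separating line. So all of these sums, over all blocks, cost $O(N^2L^2)$ additions. Also form cumulative sums of whole blocks along each row and column of blocks.

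A line with absolute slope at most one meets at most three blocks in each column of blocks. Accumulate the count below it from left to right, and from bottom to top within each column. This takes $O(N/L)$ additions. Steeper lines are handled by rows, and complementary wedges by subtraction.

Every intermediate sum is over a region described by $O(1)$ lines. The total cost is $O(N^2L^2+N^3/L)=O(N^{8/3})$. ■

## C Proof of Computational Complexity Theorem

Write $\mathrm e(z)=e^{2\pi iz}$. We first recall the nonuniform Fourier transform of [20]. For real nodes $\xi_1,\dots,\xi_R$, consider the matrix $(\mathrm e(j\xi_r))_{|j|\le J,\,r\le R}$. An entrywise $2^{-Q}$-approximation to this matrix, or its transpose, can be applied in $O(Q(J\log(2J)+R))$ arithmetic operations.

To see this, take a power of two $J'\in[8J,16J)$. Write $\xi_r=(n_r+\delta_r)/J'$ with $n_r\in\mathbb Z$ and $|\delta_r|\le\frac12$. Then

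$$
\mathrm e(j\xi_r)=\sum_{\nu\ge0}\frac{(2\pi ij/J')^\nu}{\nu!}\;\mathrm e(jn_r/J')\;\delta_r^\nu .
$$

Since $|2\pi j\delta_r/J'|<\frac12$, it suffices to keep $O(Q)$ terms. Each term requires two diagonal scalings, an accumulation by $n_r\bmod J'$, and one FFT.

**Proof of Lemma 3** We treat $\{h>t\}$. The case $\{h\ge t\}$ differs only in the local correction in (9) below. Put $K=3\lceil\sqrt N\rceil$. Call a pixel and a line a *near pair* if $|h(p)-t|\le1/K$.

*Listing near pairs.* Let $\sigma$ have reduced denominator $q\le N$. Over $q$ consecutive columns, $h\bmod1$ runs through a translate of $\frac1q\mathbb Z/\mathbb Z$. At most $2q/K+1$ of these values lie within $1/K$ of $t$ modulo one.

Each such value determines one residue class of columns modulo $q$, which is found by a modular inversion. The class has at most $2N/q$ columns, each with at most one near pixel. So the near pixels of the line can be listed by examining $O(N/K+N/q)$ candidates.

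In the first family in (1), $q$ is a power of two, and $O(Nq)$ lines have denominator $q$. In the second family, at most $N$ lines have any given denominator. Hence the sum of $N/q$ over all lines is $O(N^2\log N)$. The total number of candidates is

$$
O(N^3/K+N^2\log N)=O(N^{5/2}).
$$

*Smoothing.* Treat separately the $O(\log N)$ groups of columns $U\le u<2U$, for $U=\frac12,1,2,\dots,N/2$. In one group, put

$$
\rho=\frac U{32N},\qquad \Delta=\frac1{64NK},\qquad
\zeta=\rho\,\frac{h(p)-t}{u}=\frac{\rho(v-t)}u-\frac{\rho b}u-\rho\sigma .
$$

Then $\zeta$ has the sign of $h(p)-t$. Since $|h(p)-t|\le7N$, we have $|\zeta|<\frac14$. Near pairs satisfy $|\zeta|\le2\Delta$, and all other pairs satisfy $|\zeta|>\Delta$.

Let $M=\lceil C_1\sqrt{\beta+\log N}\,\rceil$ for a large constant $C_1$, and set $\tau=\Delta/M$. Let $Z$ be a standard normal variable with distribution function $\Psi$. Define the periodic function

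$$
G(\zeta)=\Pr\{\zeta+\tau Z\in(0,\tfrac12)+\mathbb Z\}.
$$

For $|\zeta|<\frac14$, this event agrees with $\{\zeta+\tau Z>0\}$ unless $|\tau Z|\ge\frac14$. Thus $|G(\zeta)-\Psi(\zeta/\tau)|\le2e^{-M^2/2}$. For pairs that are not near, we also have $|\Psi(\zeta/\tau)-1_{\zeta>0}|\le e^{-M^2/2}$.

The nonzero Fourier coefficients of $G$ are $c_0=\frac12$ and

$$
c_j=\frac{e^{-2\pi^2\tau^2j^2}}{\pi ij}\qquad(j\text{ odd}).
$$

Truncating at $J=M/\tau=64NKM^2$ changes $G$ by $O(e^{-M^2/2})$. For every pixel in the group and every line, we obtain

$$
1_{\zeta>0}=\sum_{|j|\le J}c_j\,\mathrm e(j\zeta)+1_{\text{near}}\cdot\big(1_{\zeta>0}-\Psi(\zeta/\tau)\big)+O(e^{-M^2/2}). \tag{9}
$$

Multiply by $w_p$ and sum over the pixels. For large $C_1$, the total error is less than $\frac18$. The middle term is evaluated directly on the list of near pairs. There $|\zeta/\tau|\le2M$, so the Taylor series of $\Psi$ gives the required precision in time $(\beta+\log N)^{O(1)}$ per pair.

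*The Fourier sum.* The first term of (9) is summed in three stages:

$$
\begin{aligned}
Y_1(u,j)&=\sum_vw_{(u,v)}\,\mathrm e\big(j\rho(v-t)/u\big),\\
Y_2(b,j)&=\sum_{U\le u<2U}Y_1(u,j)\,\mathrm e(-bj\rho/u),\\
Y_3(b,\sigma)&=\sum_{|j|\le J}c_j\,Y_2(b,j)\,\mathrm e(-j\rho\sigma).
\end{aligned}
$$

Each stage consists of nonuniform Fourier transforms.

1. For each $u$, the first stage has $N$ nodes and integer frequencies $|j|\le J$.
2. For each $j$, the second stage has at most $N$ nodes $-j\rho/u$ and integer frequencies $0\le b\le N$.
3. For each $b$, the third stage is a transposed transform with $O(N)$ nodes $-\rho\sigma$.

Each stage therefore takes $NJ(\beta+\log N)^{O(1)}$ operations, which is $N^{5/2}(\beta+\log N)^{O(1)}$.

All intermediate values are bounded by $2^\beta(NM)^{O(1)}$, and each stage amplifies absolute errors by at most $(NM)^{O(1)}$. Fixed-point arithmetic with $O(\beta+\log N)$ bits thus keeps the numerical error below $\frac18$. The true sum for each group is an integer, so rounding recovers it exactly. Adding the groups completes the proof. ■

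**Proof of Theorem 3** Put $\varepsilon'=\varepsilon/(4N^2)$, and let $D$ be the degree given by Lemma 2 for accuracy $\varepsilon'$. Consider a dyadic square of side $N'\ge2$, in its own coordinates. Single pixels are fitted directly.

For each symmetry of the square, each tile $R$, and each $i+j\le D$, apply Lemma 3 to the integer weights

$$
w_p=x_p(2u)^i(2v)^j\,1_R(p).
$$

Use the thresholds $t=\pm2^\nu\pm1/(4N')$ with $1/(8N')\le2^\nu\le4N'$. The weights have $O(\log n+D\log N)$ bits, and there are $O(D^2\log^3N)$ calls. Differences of the resulting sums give the moments of every cell of every wedge. The same procedure on the all-ones image gives the sizes and centroids of the wedges.

Lemma 2 now fits each of the $O(N'^2)$ wedges, and the square itself, in polylogarithmic time. Constant fits are the averages $x_W/|W|$. The cost for this square is $N'^{5/2}\,\mathrm{polylog}(nN/\varepsilon)$. Summing over scales preserves the exponent, because

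$$
\sum_{j\ge0}4^j(N/2^j)^{5/2}=O(N^{5/2}).
$$

Finally, run the pruning recursion of [1] on the computed scores. It maximizes their penalized sum using $O(N^2)$ additions and comparisons.

Every partition has at most $N^2$ nonempty regions, and each score is within $\varepsilon'$ of its true optimal value. With exactly optimal fits, the selected partition would therefore be within $2N^2\varepsilon'$ of the global maximum of (2). The fits actually returned lose at most a further $N^2\varepsilon'$. The total loss is less than $\varepsilon$. ■
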